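# When a recording of pure noise can replace the noise law in nonlinear filtering

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The optimal filter for a signal in independent additive noise depends on the laws of both processes. We study the case where neither law is known, but an independent recording of the noise alone is available. We construct one recursive filter whose average mean squared error tends to that of the optimal nonlinear filter as both recordings grow. This holds for every stationary signal and every weakly mixing stationary noise, both of finite variance, provided that Rosenblatt's coefficient $\alpha(k)$ of the noise is below its maximal value $1/4$ at some lag $k$. No mixing rate is required, and the law of the signal need not be identifiable. The same result holds for smoothing. The bound $1/4$ is sharp: no method succeeds for all mixing noise processes, however long the noise recording is.

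*2020 Mathematics Subject Classification.* Primary 62M20; secondary 62G20, 62C12, 60G10.

*Key words and phrases.* Deconvolution, unknown error distribution, nonlinear filtering, universal denoising, mixing conditions.

## 1. Introduction

It has been known since Robbins (1956) that a Bayes rule can often be learned from the noisy data to which it is applied. For signals with memory, Weissman, Ordentlich, Seroussi, Verdú and Weinberger (2005) constructed a denoiser which is asymptotically optimal for every stationary signal on a finite alphabet, observed through a memoryless and invertible channel. Zhang and Weissman (2005) allow discrete channels with memory under a quantitative mixing condition. Causal filters are given by Weissman, Ordentlich, Weinberger, Somekh-Baruch and Merhav (2007). Sivaramakrishnan and Weissman (2008) treat bounded real-valued signals and memoryless invertible channels. For independent observations, Raphan and Simoncelli (2011) and Torres (2026) express posterior means through the law of the data, and Vashistha, Sarkar and Farahi (2026) derive denoising rates from deconvolution rates.

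These results use the law of the noise. Without it the Bayes rule is in general undetermined, and one has to settle for a weaker goal or a restricted model; see Gemelos, Sigurjónsson and Weissman (2006) and Frey, Manton and Zhu (2026). In practice one often records the noise while the signal is absent. Such a recording suffices for the best *linear* filter, since spectra can be subtracted [Boll (1979)]. It also suffices for density deconvolution with independent errors. There Neumann (1997) divides by the empirical characteristic function of the errors only where it exceeds its own accuracy $N^{-1/2}$; see also Johannes (2009) and Comte and Lacour (2011).

Here we ask whether a noise recording suffices for the best *nonlinear* filter. There are two obstacles. First, the characteristic functions of the noise may vanish on open sets, so the law of the signal cannot in general be recovered. Second, for dependent noise there is no known counterpart of $N^{-1/2}$. The recording may be atypical in ways which it does not itself reveal.

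We show that both obstacles can be overcome if the noise is weakly mixing and $\alpha(k)<1/4$ for a single lag $k$. One explicit scheme then attains the Bayes risk for all stationary signals, when signal and noise have finite variance (Theorem 2.2). This covers strongly mixing noise with an arbitrarily slow rate, as well as fractionally integrated Gaussian noise. For bounded deterministic signals the scheme competes with every bounded continuous sliding-window rule.

Every process satisfies $\alpha(k)\le1/4$, and the excluded extreme case does defeat every method (Theorem 3.1). The failure is caused by having to estimate the noise law, since for a known law weak mixing alone is enough. Unlike several of the papers above, we consider only additive noise and convergence in mean. We make no claim about optimal rates.

## 2. A thresholded filtering scheme for an unknown noise law

Let $X$, $\varepsilon$ and $\varepsilon^*$ be independent real-valued processes indexed by $\mathbb Z$. The noise $\varepsilon$ is strictly stationary, and $\varepsilon^*$ has the same law. We observe

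$$Y_t=X_t+\varepsilon_t,\quad t=1,\dots,n,\qquad\text{and}\qquad \varepsilon^*_1,\dots,\varepsilon^*_N. \tag{2.1}$$

Unless stated otherwise, limits refer to $n\wedge N\to\infty$, with no relation between $n$ and $N$.

Fix an integer $r\ge1$ and a lag $d\in\{0,1,\dots,\infty\}$. We estimate $X_t^r$ from the recording and the observed $Y_s$ with $s\le t+d$. The main case is $r=1$, with $d=0$ for filtering and $d=\infty$ for smoothing.

Put $\mathcal F_a^b=\sigma(\varepsilon_t:a\le t\le b)$ and, following Rosenblatt (1956),

$$\alpha(k)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\mathcal F_{-\infty}^0,\ B\in\mathcal F_k^\infty\}.$$

Our conditions on the dependence of the noise are as follows.

**(A1)** The noise is weakly mixing. That is, $H^{-1}\sum_{u=1}^H|\operatorname{cov}(F_0,F_u)|\to0$ as $H\to\infty$, whenever $F_u$ is a bounded measurable function of the path, shifted by $u$.

**(A2)** $\alpha(k)<1/4$ for some $k$.

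Note that (A1) implies ergodicity. We also need one of the following moment conditions.

**(M1)** $E\varepsilon_0^{2r}<\infty$, and the family $\{X_t^{2r}\}$ is uniformly integrable.

**(M2)** $|X_t|\le1$ for all $t$.

Let $I_k=\{-k,\dots,k\wedge d\}$. Let $\nu_k$ be the law of a sequence $\omega=(\omega_s)$ with independent standard Laplace coordinates for $s\in I_k$ and zeros elsewhere. Assume $n\wedge N\ge16$ and set

$$L=\lfloor (n\wedge N)^{1/2}\rfloor,\qquad K=\lfloor L/2\rfloor,\qquad M=\lfloor N/(4L)\rfloor,\qquad \nu=\sum_{k=1}^K2^{-k}\nu_k .$$

We regard the complex functions in $L_2(\nu)$ as a real Hilbert space $\mathcal H$ with $\langle u,v\rangle=\operatorname{Re}\int\bar uv\,d\nu$. For a real sequence $y$ define

$$\Phi_t^y(\omega)=\exp\Big(i\sum_s\omega_sy_{t+s}\Big).$$

Then $\|\Phi_t^y\|\le1$. We write $\varphi_\varepsilon=E\Phi_0^\varepsilon$, and likewise $\varphi_X$ and $\varphi_Y$.

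The method rests on the identity

$$E\big[X_0\Phi_0^Y(\omega)\big]=-i\,\varphi_\varepsilon(\omega)\,\frac{\partial\varphi_X}{\partial\omega_0}(\omega). \tag{2.2}$$

On the open set $\{\varphi_\varepsilon\ne0\}$ the right-hand side can be computed from $\varphi_X=\varphi_Y/\varphi_\varepsilon$. Where $\varphi_\varepsilon$ is small, the right-hand side is small too. Hence little is lost by discarding such frequencies in the manner of Neumann (1997). The threshold, however, must now be taken from the data.

*Step 1: the accuracy of the recording.* For $b=1,\dots,M$ let $T_b=4L(b-1)+K+\{1,\dots,2L\}$ and

$$F_{b,j}=\frac1{2L}\sum_{t\in T_b}\Phi_t^{\varepsilon^*}e^{i\pi jt/L},\qquad V_b=F_{b,0},\qquad W_b=\Big\|\max_{1\le j<2L}|F_{b,j}|\Big\| .$$

Thus $V_b$ is the empirical characteristic function of the $b$-th stretch, and $W_b$ measures its hidden periodicities. Put

$$\widehat\varphi=\frac1M\sum_{b=1}^MV_b,\qquad \widehat s^{\,2}=\frac1M\sum_{b=1}^M\big(\|V_b-\widehat\varphi\|^2+W_b^2\big).$$

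Parseval's identity gives $\widehat s\le1$. Fix numbers $\rho_L\in[1/L,1]$ with $\rho_L\to0$, for instance $\rho_L=1/L$, and define

$$\delta=\widehat s\vee\rho_L,\qquad h=\delta^{1/(8r+8)},\qquad \eta=h+\frac1{2LM}\sum_{b=1}^M\sum_{t\in T_b}\min\{2,rh|\varepsilon_t^*|\}. \tag{2.3}$$

*Step 2: a substitute for the unobserved signal.* Expand

$$\big(\sin(hx)/h\big)^r=\sum_{j=-r}^rc_je^{ijhx},\qquad\text{so that}\quad \sum_j|c_j|=h^{-r}.$$

Let $e_0$ be the unit vector in coordinate $0$. In view of (2.2) we replace $X_t^r\Phi_t^Y$ by

$$S_t(\omega)=I\big(|\widehat\varphi(\omega)|\ge2\eta\big)\ \widehat\varphi(\omega)\sum_{j=-r}^rc_j\,\frac{\Phi_t^Y(\omega+jhe_0)}{\widehat\varphi(\omega+jhe_0)} . \tag{2.4}$$

By (2.3), $|\widehat\varphi(\omega+jhe_0)-\widehat\varphi(\omega)|\le\eta$. Therefore

$$|\widehat\varphi(\omega)/\widehat\varphi(\omega+jhe_0)|\le2\quad\text{whenever } |\widehat\varphi(\omega)|\ge2\eta. \tag{2.5}$$

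*Step 3: the recursion.* Consider the blocks $J=K+(b-1)L+\{1,\dots,L\}$, $1\le b<\lfloor n/L\rfloor$. Start each block with $w_t=0$ and compute

$$p_t=\langle w_t,\Phi_t^Y\rangle,\qquad w_{t+1}=\operatorname{Proj}\Big(w_t-\frac{p_t\Phi_t^Y-S_t}{hL}\Big), \tag{2.6}$$

where $\operatorname{Proj}$ is the projection onto the ball of radius $\eta^{-1/2}$ in $\mathcal H$. This is the online gradient method of Zinkevich (2003). Online learning from an estimated loss was used for linear filters by Moon and Weissman (2009).

Under (M2), let $\widehat X_t$ be $p_t$ truncated to $[-1,1]$. Under (M1), put $\widehat\tau=N^{-1}\sum_{t=1}^N(\varepsilon_t^*)^{2r}$ and, for $t\in J$,

$$\widehat X_t=p_t\ I\Big(\sum_{s\in J,\,s\le t}p_s^2\le3\cdot4^r\Big[\sum_{s\in J,\,s\le t}Y_s^{2r}+L(\widehat\tau+1)\Big]\Big). \tag{2.7}$$

At the fewer than $2L$ times outside the blocks we set $\widehat X_t=0$.

Everything depends on whether $\delta$ also describes the noise which actually corrupts the signal. Let $(V,W)$ be defined like $(V_1,W_1)$, with $\varepsilon$ in place of $\varepsilon^*$, and put

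$$\Gamma=\|V-\widehat\varphi\|^2+W^2,\qquad q_{n,N}=P(\Gamma>\delta),\qquad \Delta_L=E\big(\|V-\varphi_\varepsilon\|^2+W^2\big).$$

As an alternative to (A2) we consider the rate condition

**(A2′)** $\Delta_L=o(\rho_L)$.

**Lemma 2.1.** *Under* (A1), $\Delta_L\to0$ *and* $E\sqrt\eta\to0$. *If in addition* (A2) *or* (A2′) *holds, then* $q_{n,N}\to0$.

The next theorem bounds the cost of not knowing the noise law by these two quantities.

**Theorem 2.1.** *Assume* (2.1) *and* (M2). *There is a constant $C$, depending only on $r$, such that for every stationary noise and every $w\in\mathcal H$,*

$$\frac1n\sum_{t=1}^nE(\widehat X_t-X_t^r)^2\le\frac1n\sum_{t=1}^nE\big(\langle w,\Phi_t^Y\rangle-X_t^r\big)^2+C\Big\{(1+\|w\|^2)E\sqrt\eta+q_{n,N}\Big\}.$$

The remainder does not depend on the signal, which may be any deterministic sequence in $[-1,1]$.

For a stationary signal, the Bayes rule and the excess risk of an estimator $\overline X$ are

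$$\mu_t=E(X_t^r\mid Y_s,\ -\infty<s\le t+d),\qquad \mathcal R(\overline X)=\frac1n\sum_{t=1}^nE(\overline X_t-\mu_t)^2 .$$

By orthogonality, $\mathcal R(\overline X)$ is the average mean squared error of $\overline X$ minus the Bayes risk $E(\mu_0-X_0^r)^2$. Our main result is the following.

**Theorem 2.2.** *Assume* (2.1), (A1), *one of* (A2) *and* (A2′), *and one of* (M1) *and* (M2).

(i) *For every $k$ and every bounded continuous function $f$ on $\mathbb R^{I_k}$,*

$$\limsup\ \frac1n\sum_{t=1}^n\Big\{E(\widehat X_t-X_t^r)^2-E\big(f((Y_{t+s})_{s\in I_k})-X_t^r\big)^2\Big\}\le0 .$$

(ii) *If $X$ is strictly stationary, then $\mathcal R(\widehat X)\to0$.*

*Remark 1.* If the noise law is known and satisfies (A1), the choice $\rho_L=L^{-1}\vee\Delta_L^{1/2}$ fulfils (A2′). Thus (A2) is needed only because this law is unknown.

*Remark 2.* Condition (A1) cannot be weakened to ergodicity. Let the noise repeat the word $(1,0,0)$ with a uniform phase, so that $\alpha(k)=2/9$. Let the signal repeat either $(9,20,30)$ or $(10,19,30)$, also with a uniform phase. Both models have Bayes risk zero. In each of them, $Y$ repeats $(10,20,30)$ with probability $1/3$. So no estimator succeeds in both.

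## 3. Optimality of the method

We show first that the constant $1/4$ marks a real boundary. We then determine which functions of the signal can be treated.

**3.1. The price of an unknown noise law.** Let $r=1$. Let $\mathcal B$ be the class of processes which are bounded by $4/3$ and have the form $F(\zeta_t,\zeta_{t-1},\dots)$ with i.i.d. $\zeta_t$. Such processes are mixing in the ergodic-theoretic sense, and hence satisfy (A1).

If $X,\varepsilon\in\mathcal B$, all finite-dimensional laws of $Y$ and $\varepsilon$ can be estimated consistently. By (2.2) these laws determine the Bayes rule. Nevertheless the rule cannot be learned.

**Theorem 3.1.** *Assume* (2.1). *For every lag $d$, every choice of the recording lengths $N=N(n)$ and every sequence of estimators $\overline X$, there are $X,\varepsilon\in\mathcal B$ with*

$$\limsup_{n\to\infty}\mathcal R(\overline X)\ge\frac1{64}.$$

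The proof exchanges two convolution factors between signal and noise, as does the lower bound of Neumann (1997). We repeat this exchange on infinitely many time scales. Diagonal constructions of this kind are familiar from Ryabko (1988) and Ornstein and Weiss (1990).

For $0\le\kappa\le1/4$, let $\mathcal N_\kappa$ be the class of weakly mixing noise laws with finite variance and $\inf_k\alpha(k)\le\kappa$.

**Corollary 3.1.** *Assume* (2.1) *and $r=1$. An estimator with $\mathcal R\to0$ for all noise laws in $\mathcal N_\kappa$ and all stationary signals of finite variance exists if and only if $\kappa<1/4$. The estimator* (2.7) *serves for all $\kappa<1/4$ at once.*

**3.2. Other functions of the signal and other losses.** By linearity, Theorem 2.2(ii) covers every polynomial in $X_t$ when the corresponding moments are finite. For unbounded signals one can go no further. The reason is the classical non-identifiability caused by band-limited errors.

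**Proposition 3.1.** *Let $\chi$ be continuous and of polynomial growth, but not a polynomial. There are an i.i.d. noise and two i.i.d. signals, all with finite moments of every order, which give the same law of $Y$ but different Bayes rules for $\chi(X_t)$.*

For bounded signals the whole posterior law $\Pi_t$ of $X_t$, given $(Y_s)_{s\le t+d}$, can be learned. No moment of the noise is required.

**Corollary 3.2.** *Assume* (2.1), (A1), (A2) *and* (M2), *and let $X$ be stationary. There are estimators $\widehat\Pi_t$ with lag $d$, not depending on the laws of $X$ and $\varepsilon$, such that*

$$\frac1n\sum_{t=1}^nE\sup_{a\in\mathcal A}\Big|\int\ell(x,a)\,(\widehat\Pi_t-\Pi_t)(dx)\Big|\to0$$

*for every compact metric space $\mathcal A$ and every continuous loss $\ell$ on $[-1,1]\times\mathcal A$. In particular, the actions which are optimal under $\widehat\Pi_t$ attain the Bayes risk in the limit.*

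## 4. Examples

*1) Strongly mixing noise.* If $\alpha(k)\to0$ at any speed, then (A1) and (A2) hold. The marginal law is unrestricted, apart from the moment in (M1). It may be uniform, discrete or singular, or have a characteristic function with compact support.

*2) Noise with long memory.* Let $\varepsilon$ be Gaussian with spectral density proportional to $|1-e^{i\lambda}|^{-2\vartheta}$, where $|\vartheta|<1/2$. Its covariances tend to zero, so it is mixing and satisfies (A1).

By Helson and Szegő (1960), the linear past and future are at a positive angle if the spectral density equals $\exp(u+\tilde v)$. Here $u$ is bounded, $\|v\|_\infty<\pi/2$, and $\tilde v$ is the conjugate function. In our case one can take $\|v\|_\infty=\pi|\vartheta|$. For Gaussian processes, the maximal correlation between past and future equals the linear one [Kolmogorov and Rozanov (1960)]. It is at least $4\alpha(1)$, so $\alpha(1)<1/4$.

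Both conditions pass to any measurable function of finitely many consecutive values of this process.

## 5. Proofs

We begin by showing that (A1) and (A2) exclude long-lasting regimes. The argument is in the spirit of the zero–one laws for mixing coefficients; see Rosenblatt (1972) and Bradley (1980).

**Lemma 5.1.** *Assume* (A1) *and* (A2), *and let $0<p<1/2$. There are integers $m$ and $L_0$ with the following property. Let $L\ge L_0$ and $D\in\mathcal F_1^{3L}$ with $P(D)\ge p$, and let $D_b$ be $D$ shifted forward by $4L(b-1)$. Then the probability that none of $D_1,\dots,D_m$ occurs is at most $p$.*

*Proof.* Let $\mathcal P$ be the set of $x\in[0,1]$ such that, for all $k$ and $\zeta>0$, there are $A\in\mathcal F_{-\infty}^0$ and $B\in\mathcal F_k^\infty$ with

$$|P(A)-x|<\zeta,\qquad P(A\triangle B)<\zeta .$$

This set is closed and invariant under $x\mapsto1-x$.

(i) *$\mathcal P$ is closed under products.* Let $x,y\in\mathcal P$, and fix $k$ and $\zeta$. Choose $A,B$ for $x$, and write $A_u,B_u$ for their shifts by $u$. For any event $A'$ and suitable signs $s_u$,

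$$\frac1H\sum_{u=1}^H|\operatorname{cov}(1_{A_u},1_{A'})|=\operatorname{cov}\Big(\frac1H\sum_{u=1}^Hs_u1_{A_u},1_{A'}\Big)\le\Big(\frac1{H^2}\sum_{u,v=1}^H|\operatorname{cov}(1_{A_u},1_{A_v})|\Big)^{1/2}.$$

By (A1) the right-hand side is less than $\zeta$ for some $H$, which does not depend on $A'$.

Now choose $A',B'$ for $y$, with the gap $H+k$ in place of $k$. For some $u\le H$ we have $|P(A_u\cap A')-xy|<3\zeta$. Moreover $A_u\cap A'\in\mathcal F_{-\infty}^u$ and $B_u\cap B'\in\mathcal F_{u+k}^\infty$, and their symmetric difference has probability less than $2\zeta$. By stationarity, $xy\in\mathcal P$.

(ii) *$\mathcal P\subset\{0,1\}$.* If $\mathcal P$ contained some $x\in(0,1)$, it would contain all numbers $(1-x^i)^j$, which are dense in $[0,1]$. Then $1/2\in\mathcal P$. This gives $\alpha(k)=1/4$ for every $k$, contrary to (A2).

(iii) *Conclusion.* Suppose the lemma is false. Then for each $i$ there are $L_i\ge i$ and an admissible event with $x_i(i)>p$, where $x_i(m)$ is the probability that none of its first $m$ shifts occurs. Along a subsequence, $x_i(m)\to x(m)$ for every $m$. The numbers $x(m)$ decrease to some $x\in[p,1-p]$.

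Let $A$ be the event that none of the first $m$ shifts occurs, and $B$ the same event for the next $m$ shifts. They are separated by a gap larger than $L_i$, and

$$P(A)=x_i(m),\qquad P(A\triangle B)=2\{x_i(m)-x_i(2m)\}.$$

Taking first $m$ and then $i$ large shows that $x\in\mathcal P$. This contradicts (ii). □

*Proof of Lemma 2.1.*

(i) *Convergence of $\Delta_L$ and $\eta$.* Fix $\omega$ and put $z_t=\Phi_t^\varepsilon(\omega)-\varphi_\varepsilon(\omega)$, so that $|z_t|\le2$. We use van der Corput's argument. Averaging over $H$ shifts and applying the Cauchy–Schwarz inequality gives

$$\sup_\theta\Big|\frac1{2L}\sum_{t=1}^{2L}z_te^{it\theta}\Big|\le\frac{2H}L+\Big(\frac1{H^2}\sum_{u,v=1}^H\Big|\frac1{2L}\sum_{t=1}^{2L}z_{t+u}\bar z_{t+v}\Big|\Big)^{1/2}.$$

As $L\to\infty$, the inner averages converge in mean to $Ez_u\bar z_v$ by the ergodic theorem. Letting $H\to\infty$ and using (A1), we see that the left-hand side tends to zero in mean square.

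This supremum bounds $|V(\omega)-\varphi_\varepsilon(\omega)|$ and the maximum in the definition of $W$, after a shift of time. Dominated convergence with respect to $\sum_{k\ge1}2^{-k}\nu_k$ gives $\Delta_L\to0$.

Since $\widehat\varphi$ minimizes the sum of squared distances to the $V_b$, we have $E\widehat s^{\,2}\le\Delta_L$. Hence $\delta$ and $h$ tend to zero in mean. For any $h_0>0$,

$$E\eta\le3P(h>h_0)+h_0+E\min\{2,rh_0|\varepsilon_0|\}.$$

It follows that $E\eta\to0$, and so $E\sqrt\eta\to0$.

(ii) *The case* (A2′). By independence and Jensen's inequality,

$$E\Gamma=\Delta_L+E\|\widehat\varphi-\varphi_\varepsilon\|^2\le2\Delta_L .$$

Therefore $q_{n,N}\le2\Delta_L/\rho_L\to0$.

(iii) *The case* (A2). In the separable Hilbert space $\mathcal H\times\mathbb R$ put $U_b=(V_b,W_b)$, $U=(V,W)$ and $c=(\widehat\varphi,0)$. Then

$$\Gamma=\|U-c\|^2,\qquad \widehat s^{\,2}=M^{-1}\sum_b\|U_b-c\|^2 .$$

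Both the centre $c$ and the radius $\sqrt\delta$ depend on the recording. We deal with this by projecting onto random lines.

Fix $p\in(0,1/2)$ and take $m,L_0$ from Lemma 5.1. Assume $L\ge L_0$ and $M\ge m$. Let $\mathcal G$ be a finite-dimensional subspace and fix $g\in\mathcal G$. Choose quantiles $x_-\le x_+$ of $\langle g,U\rangle$ such that

- each of the half-lines $(-\infty,x_-]$ and $[x_+,\infty)$ has probability at least $p$;
- the complement of $[x_-,x_+]$ has probability at most $2p$.

The variable $U_1$ is a function of $\varepsilon^*_1,\dots,\varepsilon^*_{3L}$, and the $U_b$ are its shifts by multiples of $4L$. Form $\lfloor M/m\rfloor$ disjoint groups of $m$ consecutive indices $b$. By Lemma 5.1, the values $\langle g,U_b\rangle$ of a given group all miss a given half-line with probability at most $p$. By Markov's inequality, more than half of the groups miss it with probability at most $2p$. Hence, with probability at least $1-4p$, each of the two half-lines contains at least $M/(4m)$ of the values.

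Let $\beta_g$ be the fraction of the values $\langle g,U_b\rangle$ outside the interval $\{x:|x-\langle g,c\rangle|\le\sqrt\delta\}$. Suppose that the preceding event occurs and that $\beta_g<1/(4m)$. Then this interval meets both half-lines, so it contains $[x_-,x_+]$. Consequently

$$P\big(|\langle g,U-c\rangle|>\sqrt\delta\big)\le6p+4m\,E\beta_g. \tag{5.1}$$

Integrate (5.1) with respect to the standard normal law of $g$ on $\mathcal G$. By Chebyshev's inequality, the integral of $\beta_g$ is at most $\widehat s^{\,2}/\delta\le\delta$. If the projection of $U-c$ onto $\mathcal G$ has squared norm larger than $\delta$, then $|\langle g,U-c\rangle|>\sqrt\delta$ on a set of $g$ of measure at least $1/4$. Letting $\mathcal G$ increase along an orthonormal basis, we obtain

$$q_{n,N}\le24p+16m\,E\delta .$$

Since $E\delta\to0$ and $p$ is arbitrary, $q_{n,N}\to0$. □

In what follows we write $\xi_t=(\sin(hX_t)/h)^r$. We use the relations

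$$|\xi_t|\le|X_t|^r\wedge h^{-r},\qquad L^{-1}\le\delta^{1/4}=h^{2r+2}\le h\le\sqrt\eta,\qquad \eta^{-1/2}\le h^{-r}.$$

The times in a block $J$ are renumbered as $1,\dots,L$.

**Lemma 5.2.** *Assume* (2.1). *For each block $J$ there is an event $G_J$ with $P(G_J^c)\le2q_{n,N}+16E\sqrt\eta$ on which*

$$\sum_{t\le s}(p_t-\xi_t)^2\le\sum_{t\le s}\big(\langle w,\Phi_t^Y\rangle-\xi_t\big)^2+8\sqrt\eta\sum_{t\le s}|X_t|^r+hL(\|w\|^2+C_r) \tag{5.2}$$

*for all $s\le L$ and all $\|w\|\le\eta^{-1/2}$. Here $C_r=39+60e^{r/2}$.*

*Proof.*

(i) *The signal cannot resonate with the noise.* Put $Z_t=\Phi_t^\varepsilon-\widehat\varphi$. Let $a_t(\omega)$ be weights of modulus at most one which depend only on $(X,\varepsilon^*)$. We claim that

$$P\Big(\max_{s\le L}\Big\|\frac1L\sum_{t\le s}a_tZ_t\Big\|>3\delta^{1/4}\Big)\le q_{n,N}+8E\delta^{1/4}. \tag{5.3}$$

By stationarity we may compute $\Gamma$ from the times $1,\dots,2L$. Fix $s\le L$. Extend $a_1,\dots,a_s$ by zeros and apply Parseval's identity on the cyclic group of order $2L$. For each $\omega$ this gives

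$$\sum_{u=0}^{L-1}\Big|\sum_{t\le s}a_tZ_{t+u}\Big|^2\le L\max_{0\le j<2L}\Big|\sum_{t=1}^{2L}Z_te^{i\pi jt/L}\Big|^2 .$$

The $\nu$-integral of the right-hand side is at most $4L^3\Gamma$. Let $Q=\lceil\delta^{-1/4}\rceil$ and

$$\Lambda(u)=\sum_{j=1}^Q\Big\|\frac1L\sum_{t\le jL/Q}a_tZ_{t+u}\Big\|^2 .$$

Then $L^{-1}\sum_{u=0}^{L-1}\Lambda(u)\le4Q\Gamma$. On $\{\Gamma\le\delta\}$, the fraction of shifts $u$ with $\Lambda(u)>\delta^{1/2}$ is therefore at most $4Q\delta^{1/2}\le8\delta^{1/4}$.

Given $(X,\varepsilon^*)$, all the $\Lambda(u)$ have the same law. Hence

$$P\big(\Lambda(0)>\delta^{1/2}\big)\le q_{n,N}+8E\delta^{1/4}.$$

Since $\|Z_t\|\le2$, the maximum in (5.3) is at most $\Lambda(0)^{1/2}+2/Q$. This proves (5.3).

Let $G_J$ be the event that this maximum is at most $3\delta^{1/4}$ both for $a_t=\Phi_t^X$ and for $a_t=h^r\xi_t\Phi_t^X$. It has the stated probability.

(ii) *The error of the substitute.* Insert $\Phi_t^Y=\Phi_t^X(\widehat\varphi+Z_t)$ into (2.4), and use $\Phi_t^X(\omega+jhe_0)=e^{ijhX_t}\Phi_t^X(\omega)$. We obtain $S_t-\xi_t\Phi_t^Y=b_t+v_t$, where

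$$b_t=-I(|\widehat\varphi|<2\eta)\,\widehat\varphi\,\xi_t\Phi_t^X$$

and

$$v_t(\omega)=I(|\widehat\varphi(\omega)|\ge2\eta)\sum_jc_j\frac{\widehat\varphi(\omega)}{\widehat\varphi(\omega+jhe_0)}(\Phi_t^XZ_t)(\omega+jhe_0)-\xi_t(\Phi_t^XZ_t)(\omega).$$

Clearly $\|b_t\|\le2\eta|X_t|^r$. A translation by $jhe_0$ changes the density of each $\nu_k$ by a factor of at most $e^r$. Together with (2.5) this shows that, on $G_J$,

$$\max_{s\le L}\Big\|\sum_{t\le s}v_t\Big\|\le3(2e^{r/2}+1)h^{r+2}L. \tag{5.4}$$

(iii) *The recursion.* Let $g_t=p_t\Phi_t^Y-S_t$. By (2.5), $\|g_t\|\le3h^{-r}$. Since the projection is a contraction,

$$\|w_{t+1}-w\|^2\le\|w_t-w\|^2-\frac2{hL}\langle g_t,w_t-w\rangle+\frac{9h^{-2r}}{h^2L^2}.$$

Summing and using $h^{-2r-2}\le L$, we get

$$2\sum_{t\le s}\langle g_t,w_t-w\rangle\le hL(\|w\|^2+9). \tag{5.5}$$

Convexity of the square yields

$$(p_t-\xi_t)^2-\big(\langle w,\Phi_t^Y\rangle-\xi_t\big)^2\le2\big\langle(p_t-\xi_t)\Phi_t^Y,\,w_t-w\big\rangle=2\langle g_t+b_t+v_t,\,w_t-w\rangle .$$

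The term with $b_t$ is at most $8\sqrt\eta\,|X_t|^r$, because $\|w_t-w\|\le2\eta^{-1/2}$.

For the terms with $v_t$ we sum by parts. We have $\|w_s-w\|\le2h^{-r-1}$ and $\sum_t\|w_{t+1}-w_t\|\le3h^{-r-1}$. So (5.4) gives

$$2\sum_{t\le s}\langle v_t,w_t-w\rangle\le30(2e^{r/2}+1)hL .$$

Adding these bounds to (5.5) proves (5.2). □

*Proof of Theorem 2.1.* Under (M2), truncation to $[-1,1]$ does not increase $|p_t-\xi_t|$. Also $|\xi_t-X_t^r|\le rh$. On $G_J\cap\{\sqrt\eta\,\|w\|\le1\}$, inequality (5.2) therefore gives

$$\frac1L\sum_{t\in J}(\widehat X_t-X_t^r)^2\le\frac1L\sum_{t\in J}\big(\langle w,\Phi_t^Y\rangle-X_t^r\big)^2+C(1+\|w\|^2)\sqrt\eta .$$

The complementary event has probability at most $2q_{n,N}+(16+\|w\|)E\sqrt\eta$, and the loss never exceeds $4$. The times outside the blocks form a fraction of at most $2L/n\le2/L\le2\sqrt\eta$. Taking expectations and summing over the blocks completes the proof. □

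*Proof of Theorem 2.2.*

(i) *Reduction to rules from $\mathcal H$.* Restrict $f$ to $[-j,j]^{I_k}$ and convolve it with the centred normal density whose covariance is $j^{-2}$ times the identity. The resulting functions $f_j$ are uniformly bounded and converge to $f$ locally uniformly. The windows $(Y_{t+s})_{s\in I_k}$ form a tight family, and $\sup_tEX_t^{2r}<\infty$. So it suffices to prove the first assertion for each $f_j$.

We can write $f_j(y)=\int u(\omega)e^{i\omega\cdot y}d\omega$, where $u$ has Gaussian decay. The measures $\nu_1,\nu_2,\dots$ are mutually singular. Let $\lambda_k$ be the Lebesgue density of $\nu_k$. Put $w=2^k\bar u/\lambda_k$ on the set carrying $\nu_k$, and $w=0$ elsewhere. For $K\ge k$ we have

$$f_j\big((Y_{t+s})_{s\in I_k}\big)=\langle w,\Phi_t^Y\rangle,$$

and $\|w\|$ is finite and does not depend on $K$. Under (M2), the first assertion now follows from Theorem 2.1 and Lemma 2.1.

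(ii) *The case* (M1). Let $G_J'$ be the part of $G_J$ on which

$$\sqrt\eta\,\|w\|\le1,\qquad 4C_r\sqrt\eta\le1,\qquad \sum_{t\in J}\varepsilon_t^{2r}\le L(\widehat\tau+1).$$

By Lemma 2.1 and the ergodic theorem, $P(G_J')\to1$ uniformly in $J$. On $G'_J$, apply (5.2) with the zero vector in place of $w$. For every $s\le L$ this gives

$$\sum_{t\le s}p_t^2\le4\sum_{t\le s}X_t^{2r}+16\sqrt\eta\sum_{t\le s}|X_t|^r+2C_rhL\le5\sum_{t\le s}X_t^{2r}+L .$$

Since $X_t^{2r}\le2^{2r-1}(Y_t^{2r}+\varepsilon_t^{2r})$, all the indicators in (2.7) equal one. Hence $\widehat X_t=p_t$ throughout the block on $G_J'$.

On the whole probability space we have

$$\frac1L\sum_{t\in J}\widehat X_t^2\le3\cdot4^r\Big(\frac1L\sum_{t\in J}Y_t^{2r}+\widehat\tau+1\Big). \tag{5.6}$$

To see this, consider the last time at which the indicator in (2.7) equals one. By (M1), the right-hand sides of (5.6) form a uniformly integrable family. So do the averages $L^{-1}\sum_{t\in J}\xi_t^2$. The complement of $G_J'$ thus contributes $o(1)$ to the expected loss.

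Now use (5.2) on $G_J'$, together with the independence of $\eta$ and $X$. Uniformly in $J$, we obtain

$$\frac1L\sum_{t\in J}E(\widehat X_t-\xi_t)^2\le\frac1L\sum_{t\in J}E\big(\langle w,\Phi_t^Y\rangle-\xi_t\big)^2+o(1).$$

Next, $(\xi_t-X_t^r)^2$ is at most $4X_t^{2r}$, and it is $O(h^4)$ when $X_t$ lies in a fixed bounded set. Hence $\sup_tE(\xi_t-X_t^r)^2\to0$. All the averaged second moments involved are bounded, so we may replace $\xi_t$ by $X_t^r$ on both sides. The times outside the blocks contribute $O(L/n)$. This proves the first assertion.

(iii) *Stationary signals.* The pair $(X,Y)$ is stationary. By martingale convergence, bounded continuous functions of finite windows are dense in $L_2(\sigma(Y_s:s\le d))$. The infimum of their risks is therefore the Bayes risk, and the second assertion follows from the first. □

*Proof of Theorem 3.1.*

(i) *A family of processes.* Let $B_t$, $A_{j,t}$ and $C_{j,t}$, for $j\ge1$ and $t\in\mathbb Z$, be independent symmetric random signs. For positive integers $k_j$ and $m_j$, to be chosen below, put

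$$R_{j,t}=\operatorname{sign}(C_{j,t}+C_{j,t-1}+\dots+C_{j,t-2m_j})$$

and

$$\varepsilon_t=B_t+\sum_{j\ge1}\Big(4^{-(2j-1)}A_{j,t}+4^{-2j}R_{j,t}B_tA_{j,t-k_j}\Big). \tag{5.7}$$

This process belongs to $\mathcal B$. We call the coefficient of $4^{-i}$ the $i$-th digit. A sum of two expansions with digits $\pm1$ has digits in $\{-2,0,2\}$. These digits are determined by the value of the sum, because $4\sum_{i\ge1}4^{-i}<2$.

For $\sigma=\pm1$, define $\varepsilon^{j,\sigma}$ by making two changes in (5.7):

- replace $R_{j,t}$ by the constant $\sigma$;
- replace all digits beyond the $2j$-th by new independent symmetric signs.

This process also belongs to $\mathcal B$. Its law involves only $k_1,\dots,k_j$ and $m_1,\dots,m_{j-1}$.

Let $\mathcal M_{j,\sigma}$ be the model in which the noise has the law of $\varepsilon^{j,\sigma}$ and the signal has the law of $\varepsilon^{j,-\sigma}$. The law of $Y$ in this model does not depend on $\sigma$.

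(ii) *The Bayes rule in $\mathcal M_{j,\sigma}$.* We mark the variables of the signal by a prime. The event

$$D_t=\{B_t\ne B_t',\ \ A_{j,t-k_j}=A'_{j,t-k_j}\}$$

has probability $1/4$. It can be read off from the digits of $Y_t$ and $Y_{t-k_j}$, and so can the common value $a$ of the two signs $A$ and $A'$. On $D_t$, the $2j$-th digit of $Y_t$ equals $-2\sigma aB_t'$, which reveals $B_t'$.

Also on $D_t$, the variable $X_t-Y_t/2=(X_t-\varepsilon_t)/2$ lies within $1/3$ of $B_t'$. Hence $|\mu_t-Y_t/2|\ge2/3$ on $D_t$, for every lag $d$, and

$$E_{j,\sigma}(\mu_t-Y_t/2)^2\ge1/9. \tag{5.8}$$

(iii) *Choice of the time scales.* We may assume that $\limsup\mathcal R(\overline X)<1/64$ in every model of the form $\mathcal M_{j,\sigma}$, since otherwise the theorem is proved.

Put $k_1=1$, and suppose that $k_1,\dots,k_j$ and $m_1,\dots,m_{j-1}$ have been chosen. By (5.8) and Minkowski's inequality there is $n_j\ge j$ such that, at sample size $n_j$,

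$$\frac1{n_j}\sum_{t=1}^{n_j}E_{j,\sigma}(\overline X_t-Y_t/2)^2\ge\Big(\frac13-\frac18\Big)^2=\frac{25}{576},\qquad\sigma=\pm1. \tag{5.9}$$

Let $H_j=n_j\vee N(n_j)$. As $m_j\to\infty$ we have $P(R_{j,t}\ne R_{j,t+1})\to0$. Choose $m_j$ so that $R_{j,t}$ is constant on $1\le t\le H_j$ with probability at least $(4/5)^{1/3}$. Finally put $k_{j+1}=k_j\vee H_j$.

(iv) *A lower bound for the risk.* Let the noise be (5.7), and let the signal be an independent copy of it. Signal and noise are then exchangeable, so $\mu_t=Y_t/2$.

Fix $j$. For $i>j$ and $1\le t\le H_j$, the sign $A_{i,t-k_i}$ has a nonpositive time index. It occurs exactly once in $\varepsilon_1,\dots,\varepsilon_{H_j}$. On this stretch the digits beyond the $2j$-th are therefore independent symmetric signs, independent of all variables of lower levels. The same is true for $X$ and $\varepsilon^*$.

Let $\Omega_j$ be the event that the level-$j$ signs $R$ of the noise, the signal and the recording are each constant on $\{1,\dots,H_j\}$, and that those of the noise and the signal differ. Then $P(\Omega_j)\ge2/5$.

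Condition on $\Omega_j$ and on the three constants, and let $\sigma$ be the constant of the recording. Then $(Y_1,\dots,Y_{n_j})$ is a sum of independent stretches of $\varepsilon^{j,+1}$ and $\varepsilon^{j,-1}$. The recording is an independent stretch of $\varepsilon^{j,\sigma}$. So the data have exactly their law under $\mathcal M_{j,\sigma}$, whichever of the two summands is the signal. By (5.9), at sample size $n_j$,

$$\mathcal R(\overline X)\ge\frac25\cdot\frac{25}{576}>\frac1{64}.$$

Since $n_j\to\infty$, the theorem follows. □

*Proof of Corollary 3.1.* For $\kappa<1/4$ apply Theorem 2.2 with (M1) and $\rho_L=1/L$. The class $\mathcal N_{1/4}$ contains $\mathcal B$, so for $\kappa=1/4$ Theorem 3.1 applies with $N=n$. □

*Proof of Proposition 3.1.* The Fourier transform of the tempered distribution $\chi$ is not supported in $\{0\}$. Hence there is a real Schwartz function $u$ with $\int\chi u\ne0$ whose Fourier transform vanishes near the origin.

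Let the noise have a Schwartz density $f_\varepsilon$ whose Fourier transform is supported in this neighbourhood. Since $\int u=0$, the positive and negative parts of $u$ have equal mass. Normalize them and use them as the two signal densities.

The laws of $Y$ agree, because $u*f_\varepsilon=0$. The two values of $E\chi(X_t)$ differ, and they are the means of the two Bayes rules. □

*Proof of Corollary 3.2.* Let $\widehat X_t^{(r)}$ be the truncated estimator of $X_t^r$. Let $\widehat\Pi_t$ be a measurable minimizer of

$$\sum_{r\ge1}2^{-r}\Big|\int x^r\,\Pi(dx)-\widehat X_t^{(r)}\Big|$$

over the weakly compact set of laws $\Pi$ on $[-1,1]$. The distance

$$D(\Pi,\Pi')=\sum_{r\ge1}2^{-r}\Big|\int x^r\,(\Pi-\Pi')(dx)\Big|$$

metrizes weak convergence on this set. The triangle inequality, Theorem 2.2(ii) and dominated convergence give

$$\frac1n\sum_{t=1}^nE\,D(\widehat\Pi_t,\Pi_t)\le2\sum_{r\ge1}2^{-r}\,\mathcal R(\widehat X^{(r)})^{1/2}\to0 .$$

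Finally, $\sup_a|\int\ell(x,a)(\Pi-\Pi')(dx)|$ is a bounded and uniformly continuous function of $(\Pi,\Pi')$ which vanishes on the diagonal. This proves the assertion. □
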